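# Minimax estimation of the variogram of an arbitrary surface

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the regional semivariogram of a surface can be recovered, over a fixed interval of positive lags, from $n$ sites chosen in advance, possibly at random. The semivariogram is averaged over directions and tapered at the edge of the region, whose diameter is of order $\lambda$. The surface is any measurable function on $\mathbb R^d$ whose increments have an integrable fourth power. No random field model and no smoothness are assumed. The minimax mean squared error at the worst lag has order $1$ for $d=1$, $n^{-1}\log\min(n,\lambda^2)$ for $d=2$, and $n^{-1}$ for $d\ge3$. The order is also $n^{-1}$ for the integrated squared error in the plane and for the squared uniform error when $d\ge3$. In large regions with $d\ge2$, we find the exact rate of surveys that use only $q$ sampling densities; in the plane it is $n^{-2q/(2q+1)}$. Minimax rates follow for intrinsic isotropic random fields under fourth-order moment and dependence conditions.

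*Keywords:* Design-based inference; Minimax rate; Multilevel sampling; Spatial design; Variogram

## 1. Introduction

Let $Z$ be an intrinsic and isotropic random field on $\mathbb R^d$, so that its increments have mean zero and
$$E(Z(x)-Z(y))^2=2\gamma(|x-y|).$$
One realization is observed at $n$ sites of a region $D=\lambda D_0$, and the semivariogram $\gamma$ is to be estimated without a parametric model.

The usual method is to smooth the squared differences against the distances. Kernel estimators of covariances were analysed by Hall et al. (1994) and Hall and Patil (1994). García-Soidán et al. (2003, 2004) studied the local linear and Nadaraya–Watson semivariograms, with sites drawn independently from a dilated density. Given three derivatives of $\gamma$ and conditions on fourth moments, the local linear estimator with bandwidth $h$ has mean squared error of order $h^4+\lambda^{-d}$. They tie the region to the bandwidth by $\lambda^d\sim cnh$, which leads to the rate $n^{-4/5}$.

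This link between $\lambda$ and $h$ reflects a conflict. The sites must be spread out to visit many unrelated parts of the field, and they must be crowded to supply pairs at every lag. The conflict has been approached by optimizing the distribution of lags (Warrick and Myers, 1987), by parametric design criteria (Müller and Zimmerman, 1999; Zhu and Stein, 2005), and by nested or in-filled layouts (Youden and Mehlich, 1937; Oliver and Webster, 1986; Diggle and Lophaven, 2006). Brus and de Gruijter (1994) dispensed with the model. They sampled random pairs at finitely many prescribed lags to estimate the *regional* semivariogram, that is, the one which exhaustive observation of $D$ would give. These works do not determine the best accuracy attainable for a whole interval of lags.

Our aim is to find that accuracy, over all surveys fixed in advance and all estimators, for an arbitrary surface whose increments have an integrable fourth power. For $d\ge3$, an interval of positive lags costs only a constant factor more than a single lag. For $d=1$, uniformly consistent estimation is impossible. The plane is critical: the error at the worst lag carries exactly one logarithm, while the integrated error carries none. In large regions with $d\geq 2$, any fixed number of sampling densities loses a power of $n$, which we compute.

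The upper bounds rest on the fact that averaging over directions gives the semivariogram of every small plot $(d-1)/2$ derivatives, however rough the surface is. Its fine details therefore vary little between plots, and a few densely sampled plots suffice to measure them. Its coarse shape needs many plots, but few sites in each. This smoothing effect is classical for radial positive definite functions (Schoenberg, 1938a) and for distance measures (Mattila and Sjölin, 1999).

The allocation of effort is that of multilevel Monte Carlo (Heinrich and Sindambiwe, 1999; Giles, 2008), which Efendiev et al. (2013) applied to samples of random media of different sizes. A related trade-off between the number of replicates and the number of entries read in each appears in Toeplitz covariance estimation (Eldar et al., 2019). In the plane, the standard multilevel bound loses two logarithms, and we need two different nonlinear estimators to reach the exact rates.

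Section 2 defines the risks and the basic statistic. The results are stated in Section 3 and proved in the appendix.

## 2. Notation and technical details

Let $B$ be the closed unit ball, $\sigma$ the uniform probability on its boundary, and $\omega$ the area of that boundary. Put $\alpha=(d-1)/2$. We work with the lags $I=[1/2,1]$; other octaves are obtained by changing the unit of length.

Let $D=\lambda D_0$, where $D_0$ is a fixed compact set containing a ball. Let $\nu$ be the uniform distribution on $D'=\{t:t+B\subset D\}$. We assume throughout that $n\ge n_0$ and $\lambda\ge\lambda_0$ for suitable constants, so that $|D'|\asymp|D|\asymp\lambda^d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d$, $D_0$ and the function $\chi$ below, and on $q,\Gamma,\beta$ where these occur.

A *surface* is a Borel map $z$ from $\mathbb R^d$ into $\mathbb R$ or, more generally, into a separable real Hilbert space. Fix a smooth radial probability density $\chi$, supported in $B$ and positive in its interior. Define
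$$H_t(s)=\frac12\iint\chi(x)\chi(x+su)\,\|z(t+x+su)-z(t+x)\|^2\,dx\,\sigma(du)$$
and $p(s)=\int\chi(x)\chi(x+su)\,dx$, where $|u|=1$. The function $p$ is bounded away from zero on $I$. The *regional semivariogram* is
$$\gamma_z(s)=\frac1{p(s)}\int H_t(s)\,\nu(dt)=\frac12\iint w_s(x,u)\|z(x+su)-z(x)\|^2\,dx\,\sigma(du),\tag{1}$$
where
$$w_s(x,u)=\frac1{p(s)}\int\chi(x-t)\chi(x+su-t)\,\nu(dt).$$
One has $0\le w_s\le|D'|^{-1}$ and $\int w_s\,dx=1$. Moreover, $w_s=|D'|^{-1}$ when $x+2B\subset D$. Thus (1) is the usual average over all pairs at distance $s$, tapered near the edge of $D$.

The only assumption on the surface is that
$$\kappa=\kappa(z)=\int\kappa_t\,\nu(dt)<\infty,\qquad\text{where }\kappa_t=\int_B\|z(t+x)-z(t)\|^4\,dx.$$

A *survey* is a random set $S\subset D$ of at most $n$ sites, generated independently of the surface. An estimator may use the values of $z$ on $S$ and all the random variables that generated $S$. Consider the three errors
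$$E\int_I(\hat\gamma-\gamma_z)^2,\qquad \sup_{s\in I}E(\hat\gamma(s)-\gamma_z(s))^2,\qquad E\sup_{s\in I}(\hat\gamma(s)-\gamma_z(s))^2.$$
For each one, take the infimum of the numbers $\rho$ for which some survey and estimator have error at most $\rho\,\kappa(z)$ for every $z$. This defines the minimax risks
$$\rho_{\rm int}\le\rho_{\max}\le\rho_{\sup}.$$

Write $m_S(t)$ for the number of sites of $S$ in $t+B$, and fix a sufficiently large constant $\Gamma$. We say that $S$ has *one scale* if
$$E\big|\{t:m_S(t)>0\}\big|\cdot E\int m_S(t)^2\,dt\le\Gamma n^2.\tag{2}$$
When $S$ has $n$ sites, the left side is at least $|B|^2n^2$ by the Cauchy–Schwarz inequality. So (2) says that the sampled area is covered at essentially one density. A *$q$-scale survey* is a survey that is the union of $q$ sets satisfying (2).

For example, let the sites be $\lambda U_1,\dots,\lambda U_n$, with $U_i$ independent and of density $f_0$, as in García-Soidán et al. (2003). The two factors in (2) are $O(\min(n,\lambda^d))$ and $O(n+n^2\lambda^{-d}\int f_0^2)$. This survey therefore has one scale, whatever the relation between $n$ and $\lambda$, once $\Gamma\ge C(1+\int f_0^2)$.

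For real random fields, the following hypotheses will be used.

(S1) $Z$ is jointly measurable, intrinsic and isotropic, with semivariogram $\gamma$.

(S2) $E(Z(x)-Z(y))^4\le1$ whenever $|x-y|\le1$.

(S3) For all $x$ and all $|u|=|v|\le1$,
$$\int\big|\operatorname{Cov}[(Z(x+u)-Z(x))^2,(Z(y+v)-Z(y))^2]\big|\,dy\le1.$$

By (1) and the properties of $w_s$, they imply
$$E\kappa(Z)\le|B|,\qquad E\gamma_Z(s)=\gamma(s),\qquad\operatorname{Var}\gamma_Z(s)\le\frac1{4|D'|}.\tag{3}$$
If the bound $1$ in (S3) is replaced by another number, the last bound is multiplied by that number.

Finally, we define the basic statistic. Fix a smooth function $\varphi$, supported in $(1/4,2)$ and equal to $1$ on $I$. For $k\in\mathbb Z$, put
$$\theta_k=\theta_k(t)=\frac1{2\pi}\int\varphi(r)H_t(r)e^{-ikr}\,dr,\qquad
\Psi_k(x)=\frac{\varphi(|x|)e^{-ik|x|}}{2\pi\omega|x|^{d-1}}.$$
A *plot of size $m$* has a centre $t$ drawn from $\nu$ and sites $t+X_a$, $t+Y_b$, $1\le a,b\le m$, where the $X_a$ and $Y_b$ are independent with density $\chi$. By integration in polar coordinates,
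$$\hat\theta_k=\frac1{2m^2}\sum_{a,b}\Psi_k(X_a-Y_b)\,\|z(t+X_a)-z(t+Y_b)\|^2\tag{4}$$
is unbiased for $\theta_k$, given $t$.

The frequencies are grouped into blocks $\Lambda_0=\{0\}$ and $\Lambda_j=\{k:2^{j-1}\le|k|<2^j\}$, $j\ge1$. Write
$$P_j(s)=\sum_{k\in\Lambda_j}\theta_ke^{iks},\qquad\hat P_j(s)=\sum_{k\in\Lambda_j}\hat\theta_ke^{iks}.$$
For a set $\mathcal A$ of blocks, $P_{\mathcal A}$ and $\hat P_{\mathcal A}$ denote the sums over $j\in\mathcal A$.

## 3. Main results

**Theorem 3.1.** *For $n\ge n_0$ and $\lambda\ge\lambda_0$, the following hold.*

(a) *If $d=1$, then $\rho_{\max}\asymp1$.*

(b) *If $d=2$, then*
$$\rho_{\max}\asymp\frac{\log\min(n,\lambda^2)}n,\qquad\rho_{\rm int}\asymp\frac1n.$$

(c) *If $d\ge3$, then $\rho_{\rm int}\asymp\rho_{\max}\asymp\rho_{\sup}\asymp1/n$.*

*The lower bounds already hold for real surfaces.*

The upper bounds are proved in Section A.1 and the lower bounds in Section A.2.

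**Remark 3.2.** The surveys and estimators are explicit. They do not use $\kappa(z)$, and there is no bandwidth to select.

**Remark 3.3.** The estimators use only the numbers $\|z(x)-z(y)\|^2$. For $0<a\le2$, the function $|y-y'|^a$ on $\mathbb R^2$ is a squared Hilbert distance (Schoenberg, 1938b). Hence the upper bounds hold, with the same surveys, for the regional mean of $|z(x)-z(y)|^a$, provided that increments are integrable to the power $2a$. This includes the mean square root difference of Cressie and Hawkins (1980). Indicator, multivariate and functional data are covered as well.

The optimal surveys use more and more plot sizes as $n$ grows. The next theorem shows that this is necessary in large regions. Put
$$e_q=1+2\sum_{i=1}^q(d-1)^i.$$

**Theorem 3.4.** *Let $d\ge2$ and $q\ge1$ be fixed, and define $\rho_{\max}^{(q)}$ as $\rho_{\max}$, but allowing only $q$-scale surveys. There is a constant $C_1$ such that, for $\lambda^d\ge C_1n$,*
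$$\rho_{\max}^{(q)}\asymp n^{-1+1/e_q}.$$
*The upper bound holds for all $\lambda\ge\lambda_0$.*

**Remark 3.5.** For large regions, Theorems 3.1 and 3.4 give these mean squared errors at the worst lag.

| | $q=1$ | $q=2$ | $q=3$ | Unrestricted |
|---|---|---|---|---|
| $d=2$ | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-6/7}$ | $n^{-1}\log n$ |
| $d=3$ | $n^{-4/5}$ | $n^{-12/13}$ | $n^{-28/29}$ | $n^{-1}$ |

We now return to the semivariogram $\gamma$ of a random field. Let $\mathcal R_{\max}$ and $\mathcal R_{\rm int}$ be the minimax values of
$$\sup_{s\in I}E(\hat\gamma(s)-\gamma(s))^2\qquad\text{and}\qquad E\int_0^1(\hat\gamma-\gamma)^2.$$
The infimum is over surveys and estimators, and the supremum is over fields satisfying (S1)–(S3). The integral now extends down to the origin.

**Theorem 3.6.** *For fields satisfying* (S1)–(S3), *the following hold.*

(a) *$\mathcal R_{\max}$ has order $1$ for $d=1$, $\lambda^{-2}+n^{-1}\log n$ for $d=2$, and $\lambda^{-d}+n^{-1}$ for $d\ge3$. For $d\ge2$ and $q$-scale surveys, its order is $\lambda^{-d}+n^{-1+1/e_q}$.*

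(b) *For $d\ge2$, $\mathcal R_{\rm int}\asymp\lambda^{-d}+n^{-1}$. This rate is attained by an estimator that is always a valid, that is, conditionally negative definite, isotropic semivariogram.*

(c) *Let $d\ge2$ and let $\beta\ge\alpha$ be an integer. If the first $\beta$ derivatives of $\gamma$ are also known to be bounded by $1$ on $I$, the minimax error at the worst lag over one-scale surveys is still $\gtrsim n^{-4\beta/(4\beta+1)}$.*

**Remark 3.7.** By (c), independent sites from a fixed square integrable density cannot give the rate $n^{-1}$ under any finite smoothness assumption, whatever the dilation and the estimator. By (b), a multi-scale survey attains it for the integrated error, without smoothness, as soon as $\lambda^d\gtrsim n$.

**Remark 3.8.** We do not determine $\rho_{\sup}$ in the plane. Nor do we decide whether choosing sites sequentially, in the light of earlier observations, can remove the logarithm.

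## Appendix A.

For a fixed centre $t$ with $\kappa_t<\infty$, put
$$f(x)=z(t+x)-z(t),\qquad g=\chi f,\qquad g_2=\chi\|f\|^2.$$
Write $E_t$ for expectation given $t$, and a bar for integration with respect to $\nu(dt)$. The Fourier transform is $\mathcal Fg(\xi)=\int g(x)e^{-i\xi\cdot x}dx$.

Let $\Omega(r)=\int e^{iru_1}\sigma(du)$. We use the classical representation (Stein, 1993, Chapter VIII)
$$\Omega(r)=2\operatorname{Re}\big(e^{ir}A(r)\big),\qquad|A^{(l)}(r)|\le C_lr^{-\alpha-l}\quad(r\ge1/4,\ l\ge0).\tag{A.1}$$

**Lemma A.1.** *For $j\ge0$, define*
$$a_j=2^{j\alpha}\sum_{k\in\Lambda_j}|\theta_k|,\qquad
F_j=(2\pi)^{-d}\int\|\mathcal Fg(\xi)\|^2\Big(e^{-4^{-j}|\xi|^2/2}-e^{-4^{1-j}|\xi|^2/2}\Big)d\xi.$$
*Then*
$$\sum_ja_j\lesssim\kappa_t^{1/2},\qquad\sum_jF_j\lesssim\kappa_t^{1/2},\qquad a_j\lesssim F_j+2^{-j}\kappa_t^{1/2}.$$

*Proof.* We have $\mathcal F\Psi_k(\xi)=(2\pi)^{-1}\int\varphi(r)\Omega(r|\xi|)e^{-ikr}dr$. Integrate by parts, using (A.1) if $|\xi|\ge1$ and the smoothness of $\Omega$ otherwise. For every $l$, this gives the bound $C_l(1+|\xi|)^{-\alpha}(1+||k|-|\xi||)^{-l}$. Since $1+|k|\le(1+|\xi|)(1+||k|-|\xi||)$, it follows that
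$$|\mathcal F\Psi_k(\xi)|\lesssim(1+|k|)^{-\alpha}\big(1+\big||k|-|\xi|\big|\big)^{-3}.\tag{A.2}$$

Expanding the square in $H_t$ and applying Plancherel's formula, we obtain
$$H_t(s)=\int\Omega(s|\xi|)\,\mu(d\xi),\qquad
\mu(d\xi)=(2\pi)^{-d}\big(\mathcal F\chi\cdot\operatorname{Re}\mathcal Fg_2-\|\mathcal Fg\|^2\big)d\xi.$$
Thus $\theta_k=\int\mathcal F\Psi_k\,d\mu$. The function $\mathcal F\chi$ decreases rapidly and $\|g_2\|_1+\|g\|_2^2\lesssim\kappa_t^{1/2}$, so $\mu$ has total variation $\lesssim\kappa_t^{1/2}$. Summing (A.2) proves the first claim. The second sum telescopes and is at most $\|g\|_2^2$.

The third claim follows from the first if $j=0$. For $j\ge1$, (A.2) gives
$$a_j\lesssim|\mu|\{2^{j-2}\le|\xi|\le2^{j+1}\}+4^{-j}\kappa_t^{1/2}.$$
On this annulus the weight defining $F_j$ is bounded below, and the part of $\mu$ containing $\mathcal F\chi$ has mass $\lesssim2^{-j}\kappa_t^{1/2}$. ∎

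The continuous function $\varphi H_t$ therefore equals its Fourier series on $[0,2\pi]$. Hence
$$p\gamma_z=\sum_{j\ge0}\bar P_j\ \text{ on }I,\qquad\sup_s\Big|\sum_{j>J}\bar P_j(s)\Big|^2\lesssim2^{-J(d-1)}\kappa.\tag{A.3}$$

**Lemma A.2.** *Let $d\ge2$. For a plot of size $m$, one can write $\hat\theta_k-\theta_k=\eta_k+\zeta_k$ so that, for every real $s$ and finite $\Lambda\subset\mathbb Z$,*
$$E_t\Big|\sum_{k\in\Lambda_j}\eta_ke^{iks}\Big|^2\lesssim\frac{\kappa_t2^{-j/3}}m,\qquad
E_t\Big|\sum_{k\in\Lambda}\zeta_ke^{iks}\Big|^2\lesssim\frac{\kappa_t\,\#\Lambda}{m^2}.\tag{A.4}$$
*Consequently, for every finite set $\mathcal A$ of blocks,*
$$E_t\hat P_{\mathcal A}(s)^2\lesssim\Big(\sum_{j\in\mathcal A}2^{-j\alpha}a_j\Big)^2+\frac{\kappa_t}m\Big(\sum_{j\in\mathcal A}2^{-j/6}\Big)^2+\frac{\kappa_t}{m^2}\sum_{j\in\mathcal A}2^j.\tag{A.5}$$

*Proof.* Let $\eta_k$ and $\zeta_k$ be the linear and degenerate parts in Hoeffding's decomposition of (4). Put
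$$\Psi=\sum_{k\in\Lambda}e^{iks}\Psi_k,\qquad Q_t(x,y)=\tfrac12\Psi(x-y)\|f(x)-f(y)\|^2,\qquad Q_t^{(1)}(x)=\int Q_t(x,y)\chi(y)\,dy.$$
The statistic with kernel $Q_t$ has a linear part of variance at most $2m^{-1}E_t|Q_t^{(1)}(X)|^2$, and a degenerate part of variance at most $m^{-2}E_t|Q_t(X,Y)|^2$. Parseval's identity gives $\|\Psi\|_2^2\lesssim\#\Lambda$. So $E_t|Q_t|^2\lesssim\kappa_t\#\Lambda$, which proves the second bound in (A.4).

Now let $\Lambda=\Lambda_j$. Then $\Psi$ is real, $\|\mathcal F\Psi\|_\infty\lesssim2^{-j\alpha}$ by (A.2), and $\|\Psi\|_1\lesssim j+1$ by the usual bound for Dirichlet kernels. We have
$$2Q_t^{(1)}=\|f\|^2\,(\Psi*\chi)-2\langle f,\Psi*g\rangle+\Psi*g_2.$$
Here $\|\Psi*\chi\|_\infty\lesssim2^{-j\alpha}$ and $\|\Psi*g_2\|_2^2\lesssim4^{-j\alpha}\kappa_t$. Interpolation between $L^2$ and $L^\infty$, which is valid for Hilbert-valued functions, gives
$$\|\Psi*g\|_4^2\lesssim\|\mathcal F\Psi\|_\infty\|\Psi\|_1\|g\|_4^2\lesssim(j+1)2^{-j\alpha}\kappa_t^{1/2}.$$
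By the Cauchy–Schwarz inequality, $E_t|Q_t^{(1)}|^2\lesssim(j+1)2^{-j\alpha}\kappa_t\lesssim2^{-j/3}\kappa_t$. This proves (A.4), and (A.5) follows from Minkowski's inequality. ∎

### A.1. Proof of the upper bounds in Theorem 3.1

It suffices to estimate $p\gamma_z$. All plots are independent. In each construction, $c>0$ is a constant small enough that at most $n$ sites are used. For $d=1$ we take $\hat\gamma=0$, since $\gamma_z(s)^2\lesssim\kappa$.

**The uniform error for $d\ge3$.** For $0\le j\le J=\lceil\frac12\log_2n\rceil$, put
$$m_j=\lceil2^{3j/2}\rceil,\qquad R_j=\lceil cn2^{-j/6}/m_j\rceil.$$
By (A.5) and $\alpha\ge1$, a plot of size $m_j$ has $m_jE\hat P_j(s)^2\lesssim2^{-j/3}\kappa$. The average over $R_j$ such plots is unbiased for $\bar P_j(s)$, with variance at most $v_j=C2^{-j/6}\kappa/n$.

Take $2j+3$ independent averages and form their median (Nemirovsky and Yudin, 1983) at each of $2^{j+1}-1$ equally spaced points of the circle. The probability that some median has squared error above $y$ is at most
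$$2^{j+1}2^{2j+3}(v_j/y)^{j+2}\le(8v_j/y)^{j+2}.$$
So the largest squared error has mean at most $16v_j$.

Interpolate the medians by a trigonometric polynomial of degree less than $2^j$. Interpolation reproduces $\bar P_j$ and has Lebesgue constant $O(j+1)$. The squared uniform error in block $j$ therefore has mean $\lesssim(j+1)^2v_j$. Minkowski's inequality and (A.3) give a total error $\lesssim\kappa/n$. The number of sites is $O(cn+n^{3/4}\log n)$.

**The error at the worst lag for $d=2$.** Put
$$N=\min(n,\lambda^2),\qquad L=\lceil\log_2N\rceil,\qquad J=\lfloor\log_2(cn/L)\rfloor.$$
By (A.3), discarding the blocks $j>J$ costs $O(\kappa L/n)$. We split the other blocks into three groups, and estimate the sum of each group without bias, with variance $O(\kappa L/n)$.

*Blocks with $2^j<n/N$.* These exist only if $N=\lambda^2<n$. Let $\Lambda$ be their union, so that $\#\Lambda\lesssim n/\lambda^2$, and let $Q_t$ be as in the proof of Lemma A.2. Draw two independent uniform samples of size $\lfloor n/8\rfloor$ from $D$. Average the kernel
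$$Q(x,y)=|D|^2\int\chi(x-t)\chi(y-t)Q_t(x-t,y-t)\,\nu(dt)$$
over all pairs with one site from each sample. This average is unbiased for the sum of the $\bar P_j(s)$ in the group. Since $\int\chi(x-t)\nu(dt)\le|D'|^{-1}$, the Cauchy–Schwarz inequality gives, for $X,Y$ uniform on $D$,
$$E\big(E[Q\mid X]\big)^2\lesssim\int E_t|Q_t^{(1)}|^2\,\nu(dt)\lesssim\kappa,\qquad
EQ^2\lesssim\lambda^2\int E_t|Q_t|^2\,\nu(dt)\lesssim\kappa n.$$
In these integrals, $E_t$ refers to arguments drawn from $\chi$, and the bounds come from the proof of Lemma A.2, summed over blocks. By Hoeffding's decomposition, the variance is $O(\kappa/n)$.

*Blocks with $n/N\le2^j<L^5n/N$.* There are at most $L'=1+5\log_2L$ of them. For each, average $\hat P_j$ over $\lceil cn/(L'2^j)\rceil$ plots of size $2^j$. By (A.5), $2^jE\hat P_j(s)^2\lesssim\kappa$. The total variance is thus $\lesssim\kappa L'^2/n\lesssim\kappa L/n$, and $O(cn)$ sites are used.

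*The remaining blocks.* Call this set $\mathcal A$. It has at most $L$ elements, and $2^j\ge L^5$ for each. We add to every plot a pilot sample, which decides the blocks for which that plot is used.

If $X$ has density $\chi$ and $G$ is an independent standard Gaussian vector, then
$$\big\langle f(X),\,g(X+2^{-j}G)-g(X+2^{1-j}G)\big\rangle$$
has conditional mean $F_j$ and conditional second moment $\lesssim\kappa_t$. It requires the value at the centre and at most three other values in $t+B$, because $g$ vanishes outside $B$. For each $j\in\mathcal A$, let $\hat F_j$ be the positive part of the average of $L^4$ independent copies. The pilot has at most $3L^5+1$ sites. Define, with $0/0=0$,
$$\pi_j=\frac1{2L}+\frac{\hat F_j}{2\sum_{i\in\mathcal A}\hat F_i},\qquad
\mathcal A_l=\{j\in\mathcal A:\ j+\lceil\log_2(1/\pi_j)\rceil=l\}.$$
The sets $\mathcal A_l$ partition $\mathcal A$, and
$$\sum_j\pi_j\le1,\qquad\frac1{4L}\le\frac{\pi_j}2\le2^{j-l}\le\pi_j\quad(j\in\mathcal A_l).\tag{A.6}$$

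By Chebyshev's inequality, the event $\mathcal G=\{\max_j|\hat F_j-F_j|\le\kappa_t^{1/2}/L\}$ has conditional probability $1-O(1/L)$. On $\mathcal G$, Lemma A.1 gives $\sum_i\hat F_i\lesssim\kappa_t^{1/2}$, and then
$$a_j\lesssim\hat F_j+\kappa_t^{1/2}/L\lesssim\kappa_t^{1/2}\pi_j\qquad(j\in\mathcal A).\tag{A.7}$$

Consider the $O(L)$ integers $l$ with $\min\mathcal A\le l\le J+\log_2(4L)$. For each, take $R_l=\lceil cn/(L2^l)\rceil$ plots of size $2^l$. Give every plot its own pilot, independent of the main sample given the centre. Since $L^5\le2^l\le4cn$, this takes $O(cn)$ sites, all chosen in advance. Average $V_l=\hat P_{\mathcal A_l}(s)$ over the plots of size $2^l$, and sum over $l$.

The joint law of the centre and the pilot does not depend on $l$. Therefore
$$\sum_lEV_l=E\sum_lP_{\mathcal A_l}(s)=\bar P_{\mathcal A}(s).$$
For the same reason, (A.5) applied conditionally on the pilot gives
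$$\sum_l2^lEV_l^2\lesssim E\sum_l\bigg[\Big(\sum_{j\in\mathcal A_l}2^{(l-j)/2}a_j\Big)^2+\kappa_t\Big(\sum_{j\in\mathcal A_l}2^{-j/6}\Big)^2+\kappa_t\sum_{j\in\mathcal A_l}2^{j-l}\bigg].$$
The second and third terms sum to $O(\kappa_t)$, the third by (A.6). On $\mathcal G$, by (A.6) and (A.7), the first term is at most a constant times
$$\kappa_t\Big(\sum_{j\in\mathcal A_l}2^{(j-l)/2}\Big)^2\lesssim\kappa_t\sum_{j\in\mathcal A_l}2^{j-l},$$
so it too sums to $O(\kappa_t)$. Off $\mathcal G$, it sums to at most $4L(\sum_ja_j)^2\lesssim L\kappa_t$, and this happens with conditional probability $O(1/L)$. Thus $\sum_l2^lEV_l^2\lesssim\kappa$, and the variance is at most
$$\sum_lEV_l^2/R_l\lesssim\kappa L/n.$$

**The integrated error for $d=2$.** Fix a block and a centre. Write $K=2^j$ and $\theta=(\theta_k)_{k\in\Lambda_j}$. Lemma A.1 gives $\|\theta\|_1^2\lesssim\kappa_t/K$. We exploit this bound by thresholding, as in Donoho and Johnstone (1994), to obtain a cheap control variate.

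At the same centre, compute (4) from three independent samples of size $m=\lceil K^{7/8}\rceil$. Let $\check\theta$ be the coordinatewise median, taken separately for real and imaginary parts. Then $\check\theta=\theta+\eta'+\zeta'$, where $\zeta'$ is the median of the three degenerate parts, and $|\eta_k'|^2$ is at most the sum of the squared moduli of the three linear parts. By (A.4), with $v=C\kappa_t/m^2$,
$$E_t\|\eta'\|_2^2\lesssim\kappa_tK^{-1/3-7/8}\le\kappa_tK^{-7/6},\qquad\Pr(|\zeta_k'|^2>y\mid t)\lesssim(v/y)^2.$$
The second bound holds because a large median requires two large values.

Put $u=\lceil K^{1/6}\rceil$. For every $y>0$,
$$E_t\max_{\#U\le2u}\sum_{k\in U}|\zeta'_k|^2\le2uy+\sum_kE_t(|\zeta_k'|^2-y)_+\lesssim uy+Kv^2/y.$$
The choice $y=v\sqrt{K/u}$ makes this $O(v\sqrt{uK})=O(\kappa_tK^{-7/6})$.

Let $\tilde\theta$ retain the $u$ coordinates of $\check\theta$ of largest modulus, and let $\theta^*$ do the same for $\theta$. Then $\|\theta-\theta^*\|_2^2\le\|\theta\|_1^2/u$. Let $U$ be the union of the two retained sets, and let the subscript $U$ mean that the other coordinates are set to zero. Since $\tilde\theta$ is a best $u$-term approximation of $\check\theta_U$, we have $\|\tilde\theta-\check\theta_U\|_2\le\|\theta^*-\check\theta_U\|_2$. The triangle inequality now yields
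$$\|\tilde\theta-\theta\|_2\le3\|\theta-\theta^*\|_2+2\|(\check\theta-\theta)_U\|_2.$$
Therefore
$$E_t\|\tilde\theta-\theta\|_2^2\lesssim\kappa_tK^{-7/6},\qquad E_t\|\tilde\theta\|_2^2\lesssim\kappa_t/K.\tag{A.8}$$
If $\hat\theta$ is computed at the same centre from a sample of size $\lceil K^{13/12}\rceil$, then (A.4) and (A.8) give $E_t\|\hat\theta-\tilde\theta\|_2^2\lesssim\kappa_tK^{-7/6}$.

For $K\le n$, average $\lceil cnK^{-15/16}\rceil$ independent copies of $\tilde\theta$, each with its own centre. If $K\le n^{6/7}$, add the average of $\lceil cnK^{-9/8}\rceil$ further independent copies of $\hat\theta-\tilde\theta$. For $K>n$, estimate the block by zero. Summing over powers of two, the total variance is
$$\lesssim\frac\kappa n\sum_K\big(K^{-1/16}+K^{-1/24}\big)\lesssim\frac\kappa n.$$
The blocks with $K\le n^{6/7}$ are estimated without bias. The total squared bias is thus
$$\lesssim\kappa\sum_{K>n^{6/7}}K^{-7/6}+\kappa\sum_{K>n}K^{-1}\lesssim\frac\kappa n.$$
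The number of sites is $\lesssim cn\sum_K(K^{-1/16}+K^{-1/24})+n^{13/14}$. Take the real part of the resulting Fourier series and apply Parseval's identity. ∎

### A.2. Proof of the lower bounds in Theorem 3.1

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws are at total variation distance at most $3/4$, and a parameter in a normed space takes values at distance $a$ under them, then every estimator has mean squared error at least $a^2/32$ under one of them.

For a survey $S$ and $K\ge1$, define
$$\mathcal J(K)=E\int\min\{1,K^{-d}m_S(t)^2\}\,dt.$$
Then
$$\mathcal J(K)\lesssim\min(n,\lambda^d,n^2K^{-d}).\tag{A.9}$$
Put $h=1/(4dK)$. Fix a function $b$ with $b(0)=1$ that is the $d$th derivative of a smooth function supported in $(-1,1)$.

**Lemma A.3.** *Given a survey and $K\ge1$, there are $r_0\in[1/2,3/4]$ and fields $Z_\delta$, $0\le\delta\le1$, satisfying* (S1)–(S3), *with dependence range at most $6$ and with the following properties.*

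(i) *For a fixed function $v$, smooth and positive on $(0,2)$, their semivariograms satisfy*
$$\gamma_\delta(s)-\gamma_0(s)=-\delta K^{-\alpha}v(s)\,b((s-r_0)/h),\qquad0<s\le1.$$
*Each derivative of $\gamma_0$ is bounded on $I$, uniformly in $K$ and in the survey.*

(ii) *If $\delta^2\mathcal J(K)\le c$, the laws of the survey and its observations under $Z_0$ and $Z_\delta$ are at total variation distance at most $3/4$.*

*Proof.* Let $\Delta(x)=K^{-\alpha}b((|x|-r_0)/h)$. Then $\Delta(0)=0$ and
$$\mathcal F\Delta(\xi)=\omega K^{-\alpha}\int b((r-r_0)/h)\,r^{d-1}\Omega(r|\xi|)\,dr.$$
For $|\xi|\le K$, move the $d$ derivatives off $b$. By (A.1), the result is $\lesssim K^{-\alpha}h^{d+1}(1+|\xi|)^{d-\alpha}\lesssim K^{-d}$. For $|\xi|>K$, use (A.1) and integrate by parts $2d$ times in the other direction, which gives $\lesssim K^{-d}(K/|\xi|)^{2d}$. Hence
$$|\mathcal F\Delta(\xi)|\le C_0K^{-d}(1+|\xi|^2/K^2)^{-d}.$$
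Let $M$ be the Matérn covariance with $\mathcal FM(\xi)=C_0(1+|\xi|^2)^{-d}$. Then
$$C_\pm(x)=M(Kx)\pm\Delta(x)$$
are continuous isotropic covariances with variance $M(0)$.

Take a Poisson process of unit intensity and retain the points with no other point within distance $2$ (Matérn, 1960). The unit balls around the retained points are disjoint. Independently in each ball, draw a sign of mean $\delta$, and then a centred Gaussian field with the corresponding covariance $C_\pm$. Let $Y_\delta$ equal these fields in the balls and zero elsewhere.

Choose $\tau\in(0,1/2)$ so small that, with probability at least $1/2$, all distinct sites of the survey are more than $\tau$ apart. Call this event $\mathcal E$. Let $W$ be an independent centred, stationary, isotropic Gaussian field with variance $1$ and a continuous covariance vanishing beyond $\tau$. Using measurable versions, put $Z_\delta=c_0(Y_\delta+W)$.

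This field is stationary and isotropic, has uniformly bounded fourth moments, and has dependence range at most $6$. It therefore satisfies (S1)–(S3) for a small constant $c_0$. The covariance of $c_0Y_\delta$ at $x$ is
$$v(|x|)\big(M(Kx)+\delta\Delta(x)\big),\qquad v(|x|)=c_0^2e^{-|2B|}\,|B\cap(B+x)|.$$
The function $M$ is smooth off the origin, and its derivatives decay exponentially. This proves (i).

For (ii), drop the factor $c_0$ and reveal the Poisson process. Condition on that process and on a survey in $\mathcal E$. The observations in different balls, and those outside all balls, are then independent. The law of the latter does not depend on $\delta$. In a ball with sites $x_1,\dots,x_m$, the observations have density
$$\phi_\delta=\tfrac{1+\delta}2\phi_++\tfrac{1-\delta}2\phi_-,$$
where $\phi_\pm$ are centred Gaussian densities with covariance matrices $\Sigma_\pm=\mathrm{Id}+(C_\pm(x_a-x_{a'}))_{a,a'}$. The Kullback–Leibler divergence satisfies
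$$\mathrm{KL}(\phi_\delta,\phi_0)\le\int\frac{(\phi_\delta-\phi_0)^2}{\phi_0}\le\delta^2\int\big(\sqrt{\phi_+}-\sqrt{\phi_-}\big)^2\le\delta^2\min\{2,\mathrm{KL}(\phi_+,\phi_-)\}.$$
Since $\Sigma_\pm\succeq\mathrm{Id}$, the formula for the symmetrized Gaussian divergence gives
$$\mathrm{KL}(\phi_+,\phi_-)\le\tfrac12\operatorname{tr}\big[\Sigma_-^{-1}(\Sigma_+-\Sigma_-)\Sigma_+^{-1}(\Sigma_+-\Sigma_-)\big]\le2\sum_{a,a'}\Delta(x_a-x_{a'})^2.$$

For every $x$, the average of $\Delta(x)^2$ over $r_0\in[1/2,3/4]$ is $\lesssim K^{-2\alpha}h\lesssim K^{-d}$. By concavity, the average divergence in a ball centred at $t$ is $\lesssim\delta^2\min\{1,K^{-d}m_S(t)^2\}$. Sum over the balls, whose centres have intensity at most $1$, and take expectations. For some $r_0$, which can be chosen independently of $\delta$, the conditional divergence of all observations then satisfies $E[\mathbf 1_{\mathcal E}\mathrm{KL}]\lesssim\delta^2\mathcal J(K)$. By Pinsker's inequality, the total variation distance is at most $1/2+C\delta\mathcal J(K)^{1/2}$. ∎

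Take $\delta^2=c/(1+\mathcal J(K))$. Le Cam's bound at the lag $r_0$ shows that every estimator satisfies
$$\sup_Z\sup_{s\in I}E(\hat\gamma(s)-\gamma(s))^2\gtrsim\frac{K^{1-d}}{1+\mathcal J(K)},\tag{A.10}$$
where $Z$ ranges over the fields satisfying (S1)–(S3).

To pass to regional semivariograms, use the finite difference
$$\mathcal L(F)=\sum_{i=0}^d(-1)^i\binom diF(r_0+ih),$$
whose nodes lie in $I$. Only the first node meets the support of the perturbation, so
$$|\mathcal L(p\gamma_\delta)-\mathcal L(p\gamma_0)|\asymp\delta K^{-\alpha}.$$
By Lemma A.1,
$$|\mathcal L(H_t)|\le\sum_k|\theta_k||1-e^{ikh}|^d\lesssim K^{-\alpha}\kappa_t^{1/2}.$$
For $Z=Z_\delta$, the variables $\mathcal L(H_t)$ and $\mathcal L(H_{t'})$ are independent when $|t-t'|>8$. Hence $\mathcal L(p\gamma_Z)$ has mean $\mathcal L(p\gamma_\delta)$ and variance $\lesssim K^{1-d}\lambda^{-d}$. The same holds for $\delta=0$.

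Suppose that an estimator has error at the worst lag at most $\rho\kappa(z)$ for every surface. Then $\mathcal L(p\hat\gamma)$ estimates $\mathcal L(p\gamma_\delta)$ with mean squared error $\lesssim\rho+K^{1-d}\lambda^{-d}$, and likewise for $\delta=0$. Le Cam's bound gives
$$\rho\ge K^{1-d}\Big(\frac c{1+\mathcal J(K)}-\frac C{\lambda^d}\Big)\qquad\text{for every }K\ge1.\tag{A.11}$$

For $d=1$, let $K\to\infty$ and use (A.9). This gives $\rho\gtrsim1$ for $\lambda\ge\lambda_0$.

For $d=2$, one has $\sum_KK\min(1,m^2/K^2)\le4m$, where $K$ runs over the powers of two. Thus
$$\sum_KK\mathcal J(K)\le4|B|n.$$
With $N=\min(n,\lambda^2)$, the interval $[nN^{-1/2},nN^{-1/4}]$ contains $\gtrsim\log N$ powers of two. One of them satisfies $K\mathcal J(K)\lesssim n/\log N$, and also $K\lesssim n/\log N$. For this $K$, (A.11) yields
$$\rho\ge\frac{c\log N}n-\frac C{nN^{1/2}}\gtrsim\frac{\log N}n.$$

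It remains to prove that $\rho_{\rm int}\gtrsim1/n$. Take $Z=(1+\delta)^{1/2}W$, with $\delta\in\{0,n^{-1/2}\}$ and $W$ as above. For any $n$ sites, the divergence between the two laws is at most $n\delta^2/4=1/4$. The integral in (S3) is $O(\tau^d)$. By (3), $\gamma_Z(s)$ has mean $1+\delta$ and variance $O(\tau^d)$ on $I$. Le Cam's bound in $L^2(I)$ gives $\rho_{\rm int}\ge c/n-C\tau^d$, and we let $\tau\to0$. ∎

### A.3. Proof of Theorem 3.4

For the upper bound, put
$$T=n^{1/e_q},\qquad K_0=1,\qquad K_i=T^2K_{i-1}^{d-1}\quad(1\le i\le q),$$
so that $K_q^{d-1}=n/T$. Let $\mathcal A_i=\{j:K_{i-1}\le2^j<K_i\}$. Average $\hat P_{\mathcal A_i}$ over $R_i=\lfloor n/(2qm_i)\rfloor$ plots of size $m_i=\lceil K_i/T\rceil$, and sum over $i$.

Since $m_i\le\lceil n/T^2\rceil$, we have $R_im_i\asymp n$. By (A.5),
$$m_iE\hat P_{\mathcal A_i}(s)^2\lesssim\kappa\big(m_iK_{i-1}^{1-d}+1+K_i/m_i\big)\lesssim\kappa T.$$
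So the variance is $O(\kappa T/n)$. By (A.3), the squared bias is $O(\kappa K_q^{1-d})=O(\kappa T/n)$.

For the $i$th family of plots, the two factors in (2) are
$$O(\min(R_i,\lambda^d))\qquad\text{and}\qquad O(R_im_i^2+R_i^2m_i^2\lambda^{-d}).$$
Their product is $O(n^2)$, so the survey has $q$ scales.

For the lower bound, let $S=S_1\cup\dots\cup S_q$, where each $S_i$ satisfies (2). Discard any part that is almost surely empty, and put $M_i=n/E|\{m_{S_i}>0\}|$. Then
$$\mathcal J(K)\lesssim n\sum_i\min(M_i^{-1},M_iK^{-d}).$$
If $\lambda^d\ge C_1n$ with $C_1$ large, (A.9) and (A.11) give $\rho\gtrsim K^{1-d}/(1+\mathcal J(K))$. Consequently,
$$\frac{K^{d-1}}n+\sum_i\min\Big(\frac{K^{d-1}}{M_i},\frac{M_i}K\Big)\gtrsim\frac1{n\rho}.$$
Now put $T=\max(1,Cn\rho)$, with $C$ large. For every $K\ge1$,
$$\text{either }K^{d-1}\ge n/T,\quad\text{or some }M_i\text{ lies in }[K/T,\ TK^{d-1}].\tag{A.12}$$

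Take $K_0=1$ and $K_l=2T^2K_{l-1}^{d-1}$ for $1\le l\le q$. The corresponding $q+1$ intervals in (A.12) are disjoint, so one of them contains no $M_i$. Since the $K_l$ increase, it follows that $K_q^{d-1}\ge n/T$. This means $T^{e_q}\gtrsim n$, and hence $\rho\gtrsim n^{-1+1/e_q}$. ∎

### A.4. Proof of Theorem 3.6

(a) Apply the upper bounds of Theorems 3.1 and 3.4 conditionally on $Z$, and use (3).

For the lower bounds, (A.9) and (A.10) with $K=1$ give $\lambda^{-d}+n^{-1}$. The remaining arguments are those of Sections A.2 and A.3, with (A.10) in place of (A.11). As (A.10) has no negative term, we may take $N=n$ in the plane, and the condition $\lambda^d\ge C_1n$ is not needed.

(b) For $K=1$, Lemma A.3 gives $\int_0^1(\gamma_\delta-\gamma_0)^2\gtrsim\delta^2$. Le Cam's bound and (A.9) prove the lower bound.

For the upper bound, allot $n_i=\lfloor n2^{-i/2}/4\rfloor$ sites to the interval $2^{-i}I$, $i\ge0$. These numbers sum to at most $n$. If $n_i\ge n_0$, apply the integrated bound of Theorem 3.1 to $Z(2^{-i}\cdot)$ on $2^iD$. This field satisfies (S1) and (S2). The bound in (S3) and the volume of the region are both multiplied by $2^{id}$, so the variance in (3) remains $O(\lambda^{-d})$. If $n_i<n_0$, estimate $\gamma$ by zero on $2^{-i}I$, and note that $\gamma\le1/2$ there.

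In both cases, the integrated risk on $2^{-i}I$ is
$$\lesssim2^{-i}\big(2^{i/2}n^{-1}+\lambda^{-d}\big).$$
Summing over $i$ gives an estimator $\hat\gamma$ with risk $O(n^{-1}+\lambda^{-d})$.

Validity is obtained by a least squares fit, in the spirit of Shapiro and Botha (1991). Fix a sequence of valid isotropic semivariograms that is dense in $L^2(0,1)$ among those of the fields satisfying (S1)–(S3). Let $\tilde\gamma$ be the first member whose distance to $\hat\gamma$ is within $n^{-1/2}$ of the infimum. Then
$$\|\tilde\gamma-\gamma\|_2\le2\|\hat\gamma-\gamma\|_2+n^{-1/2}.$$

(c) In Lemma A.3, take $\delta^2=c\min\{K^{2\alpha-2\beta},1/\mathcal J(K)\}$. By part (i) of that lemma, the first $\beta$ derivatives of $\gamma_0$ and $\gamma_\delta$ are uniformly bounded on $I$. After multiplying the fields by a constant, they are bounded by $1$. The risk is therefore
$$\gtrsim\min\{K^{-2\beta},K^{1-d}/\mathcal J(K)\}.$$
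So (A.12) holds with its first alternative replaced by $K^{2\beta}\ge n/T$. For $q=1$, one of the values $K=1$ and $K=2T^2$ must satisfy that alternative. Hence $T^{4\beta+1}\gtrsim n$, which is the claim. ∎
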